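# Comparing Quantitative Information Flow – Hardness and Possibilities from One Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yasuoka and Terauchi studied the problem of deciding which of two deterministic terminating programs leaks more. They proved that it is not a $k$-safety property for any $k$, and that it is #P-hard under Turing reductions for loop-free boolean programs. Both results hold for channel capacity, and for Shannon, min and guessing entropy with uniform inputs. They also proved that, for each of the three entropies, comparison over all input distributions is a single 2-safety relation.

We derive all three results from one lemma, whose proof compares sums term by term. Each result then needs one short argument for all the measures it concerns. The argument for $k$-safety also gives the exact number of traces needed on a finite domain with at least two secrets, for every distribution of full support.

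## I. Introduction

A program that reads a secret $H$ and publishes an output $O$ may reveal something about the secret. Quantitative information flow assigns a number to what is revealed. For example, take the programs

$$Z\equiv O:=0,\qquad\qquad M_a\equiv \texttt{if } H=a \texttt{ then } O:=1 \texttt{ else } O:=0 .$$

The first reveals nothing. The second tests the guess $a$ against a password and reveals a little. They agree on every input but one, and this will suffice to rule out verification by a bounded number of runs.

Yasuoka and Terauchi [1] studied the *comparison problem* $C_{\mathcal X}$, which asks whether $\mathcal X(M_1)\le\mathcal X(M_2)$ for deterministic terminating programs with the same input domain. The measure $\mathcal X$ is based on Shannon entropy ($SE[\mu]$), min entropy ($ME[\mu]$), guessing entropy ($GE[\mu]$) or channel capacity ($CC$). Here $\mu$ is the input distribution, and $U$ will denote the uniform one. Their main result has three parts.

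- For $\mathcal X\in\{SE[U],ME[U],GE[U],CC\}$, the problem $C_{\mathcal X}$ is not a $k$-safety property for any $k>0$.
- For the same measures, $\#\mathrm P\subseteq \mathrm{FP}^{C_{\mathcal X}}$, even for loop-free boolean programs.
- For $\mathcal Y\in\{SE,ME,GE\}$, the condition $\forall\mu.\ \mathcal Y[\mu](M_1)\le\mathcal Y[\mu](M_2)$ defines one and the same relation $R$. This relation implies $C_{CC}$, is 2-safety, and is coNP-complete for loop-free boolean programs.

We give simpler proofs of all three parts. List the inputs from most to least likely, and group those that the attacker cannot tell apart. Each input then has a *mass*, the probability of its group, and a *rank*, its position in the group. The three entropies are expressed through these two numbers, and splitting groups can only lower them. This gives a strict monotonicity lemma, which replaces the measure-by-measure calculations of [1]. The observation about ranks was used for guessing entropy by Malacaria [3].

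We use three textbook facts and no other outside results:

- #SAT is #P-complete [10].
- UNSAT is coNP-complete [11].
- A distribution on $t$ values has Shannon entropy at most $\log t$, with equality if it is uniform [12].

They are needed only for the statements about computational complexity.

Section II gives the definitions and the lemma. Section III proves the two hardness results, and Section IV treats comparison over all distributions. Section V compares the proofs with earlier ones, and Section VI concludes. The appendix covers countably infinite domains and a convention about boolean variables.

## II. Preliminaries

Let $\mathbb H$ and $\mathbb L$ be finite nonempty sets of high and low security inputs, and let $D=\mathbb H\times\mathbb L$. A program $M$ is deterministic and terminating, so it computes a function $O=M(H,L)$ on $D$. It has *no low input* if $|\mathbb L|=1$. Programs that are compared share the domain $D$.

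Fix a distribution $\mu$ on $D$. For an observation $Y$, put

$$
\begin{aligned}
\mathcal H(H|Y)&=\sum_y\mu(y)\sum_h\mu(h|y)\log\frac1{\mu(h|y)},\\
\mathcal V(H|Y)&=\sum_y\mu(y)\max_h\mu(h|y),\\
\mathcal G(H|Y)&=\sum_y\mu(y)\sum_i i\cdot\mu(h^y_i|y).
\end{aligned}
$$

Here $h^y_1,h^y_2,\dots$ lists $\mathbb H$ in nonincreasing order of $\mu(\cdot|y)$. Terms of probability zero are omitted, and logarithms have base 2.

**Definition 2.1 (Flow measures, as in [1]).**

$$
\begin{aligned}
SE[\mu](M)&=\mathcal H(H|L)-\mathcal H(H|O,L),\\
ME[\mu](M)&=\log\mathcal V(H|O,L)-\log\mathcal V(H|L),\\
GE[\mu](M)&=\mathcal G(H|L)-\mathcal G(H|O,L),\\
CC(M)&=\max_\mu SE[\mu](M).
\end{aligned}
$$

The terms conditioned on $L$ alone do not depend on $M$. The constant program $Z$ has flow $0$ in every measure.

**Definition 2.2 (Blocks).** The *blocks* of $M$ under $\mu$ partition the inputs of positive probability. Two such inputs lie in the same block when they have the same low component and the same output.

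**Lemma 2.3.** *Let $\mathcal Y\in\{SE,ME,GE\}$. Suppose that, under $\mu$, each block of $M_2$ lies in a block of $M_1$. Then*
$$\mathcal Y[\mu](M_1)\le\mathcal Y[\mu](M_2),$$
*and the inequality is strict if the two partitions differ.*

*Proof.* Fix one list of the inputs of positive probability, in nonincreasing order of probability. Given a program, let $m(x)$ be the probability of the block containing $x$. Let $r(x)\in\{1,2,\dots\}$ be the position of $x$ within that block, in the order of the list.

Observing $(O,L)$ identifies a block. Its members have distinct high components and conditional probabilities $\mu(x)/m(x)$, which the list already puts in nonincreasing order. The definitions therefore read

$$
\begin{aligned}
\mathcal H(H|O,L)&=\sum_x\mu(x)\log\frac{m(x)}{\mu(x)},\\
\mathcal V(H|O,L)&=\sum_{x:\ r(x)=1}\mu(x),\\
\mathcal G(H|O,L)&=\sum_x\mu(x)\,r(x).
\end{aligned}\tag{1}
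$$

Passing from $M_1$ to $M_2$ replaces the block of each $x$ by a subset, so neither $m(x)$ nor $r(x)$ increases. Term by term, $\mathcal H$ and $\mathcal G$ do not increase and $\mathcal V$ does not decrease. This proves the inequality.

If the partitions differ, some block $B$ of $M_1$ is split by $M_2$. Take a part that omits the first element of $B$, and let $x$ be the first element of that part. Then $m(x)$ strictly decreases, and $r(x)$ drops from at least $2$ to $1$. So all three sums change strictly. ∎

For example, take $M_a$ from the introduction with four equally likely passwords. Its blocks have sizes 1 and 3, so the masses are $\frac14,\frac34,\frac34,\frac34$ and the ranks are $1,1,2,3$. The sums in (1) are $\frac34\log3$, $\frac12$ and $\frac74$. For $Z$ they are $2$, $\frac14$ and $\frac52$.

## III. Hardness of Comparing Programs

Write $[\![M]\!]=\{(x,M(x)):x\in D\}$ for the set of traces of $M$. Following [1], a relation $C$ on programs is *$k$-safety* if every pair $(M_1,M_2)\notin C$ has a refutation of the following form. There are sets $T_1\subseteq[\![M_1]\!]$ and $T_2\subseteq[\![M_2]\!]$, each of size at most $k$, such that for all programs $M_1',M_2'$,

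$$T_1\subseteq[\![M_1']\!]\ \text{ and }\ T_2\subseteq[\![M_2']\!]\quad\Longrightarrow\quad(M_1',M_2')\notin C .$$

**Theorem 3.1.** *Let $|\mathbb H|\ge2$, let $\mu$ have full support on $D$, and let $\mathcal X\in\{SE[\mu],ME[\mu],GE[\mu],CC\}$. Then $C_{\mathcal X}$ is not $k$-safety for any $k<|D|$, even among programs on $D$ with a one-bit output.*

*In particular, when the domain is not fixed, none of $C_{SE[U]}$, $C_{ME[U]}$, $C_{GE[U]}$ and $C_{CC}$ is $k$-safety for any $k>0$.*

### A. Proof of Theorem 3.1

For $a\in D$, let $M_a$ output $1$ on the input $a$ and $0$ elsewhere. Since $|\mathbb H|\ge2$, it splits a block of $Z$. Lemma 2.3 gives $\mathcal X(M_a)>0=\mathcal X(Z)$ for the three entropies. The same holds for $CC$, because $CC(M_a)\ge SE[\mu](M_a)$.

Choose $a$ with $\mathcal X(M_a)$ smallest, and consider the pair $(M_a,Z)\notin C_{\mathcal X}$. Let $T_1\subseteq[\![M_a]\!]$ and $T_2\subseteq[\![Z]\!]$ have size at most $k<|D|$. Some input $b$ does not occur in $T_2$, so $T_2\subseteq[\![M_b]\!]$. But $(M_a,M_b)\in C_{\mathcal X}$ by the choice of $a$. Hence $T_1,T_2$ is not a refutation.

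For the last statement, take $|\mathbb H|=k+1$, no low input, and $\mu=U$. ∎

### B. Bounded Domains

Among programs on a fixed domain $D$, every comparison problem is $|D|$-safety, since a refutation may list all the traces [1, Section III-A]. Under its hypotheses, Theorem 3.1 shows that this bound is exact.

A footnote in that section of [1] suggests that bounding the output domain gives a smaller bound for channel capacity. For the comparison problem, Theorem 3.1 rules this out as soon as two output values are allowed.

### C. Complexity for Loop-free Boolean Programs

Loop-free boolean programs are built from assignments of boolean formulas to variables, conditionals and sequencing. The values $H$, $L$ and $O$ are now tuples of bits. We write $\#\phi$ for the number of satisfying assignments of a formula $\phi$.

**Theorem 3.2.** *Let $\mathcal X\in\{SE[U],ME[U],GE[U],CC\}$, and restrict $C_{\mathcal X}$ to loop-free boolean programs. For a formula $\phi$ in $n$ variables, $\#\phi$ can be computed in polynomial time with at most $n+1$ queries to $C_{\mathcal X}$. Hence $\#\mathrm P\subseteq\mathrm{FP}^{C_{\mathcal X}}$.*

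### D. Proof of Theorem 3.2

We use the encoding and binary search that [1] applies to min entropy. Lemma 2.3 makes them work for the other entropies as well.

Fix $n$. For a formula $\phi$ over $H_1,\dots,H_n$, take one more high variable $H_0$ and define

$$P_\phi\ \equiv\ O_0:=H_0\wedge\phi;\ \ O_1:=O_0\wedge H_1;\ \ \dots;\ \ O_n:=O_0\wedge H_n .$$

This program has no low input. It outputs its whole input when $H_0\wedge\phi$ holds, and all zeros otherwise. Under $U$ it therefore has $\#\phi$ singleton blocks and one further block, which contains every input with $H_0=0$. The sums (1) under $U$ depend only on the block sizes. So, for each of the three entropies, there is a function $f$ with

$$\mathcal X(P_\phi)=f(\#\phi).$$

For $0\le j\le2^n$, let $\theta_j$ state that the binary number $H_1\cdots H_n$ is less than $j$. Explicitly, $\theta_{2^n}=\mathsf{true}$, and if $j<2^n$ has digits $j_1\cdots j_n$, then

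$$\theta_j=\bigvee_{i:\ j_i=1}\Big(\neg H_i\wedge\bigwedge_{t<i}(H_t=j_t)\Big).$$

This formula has $O(n^2)$ literals and exactly $j$ solutions. Passing from $P_{\theta_j}$ to $P_{\theta_{j+1}}$ splits one input off the block with output zero. Lemma 2.3 gives $f(j)<f(j+1)$.

For channel capacity, (1) shows that $SE[\mu](P_\phi)=\sum_x\mu(x)\log(1/m(x))$, which is the entropy of the output. There are $\#\phi+1$ outputs, and a suitable $\mu$ makes them equally likely. So $CC(P_\phi)=f(\#\phi)$ with $f(j)=\log(j+1)$, which is also strictly increasing.

In all four cases,

$$(P_\phi,P_{\theta_j})\in C_{\mathcal X}\iff\#\phi\le j .$$

Binary search over $\{0,\dots,2^n\}$ finds $\#\phi$ with at most $n+1$ queries. ∎

## IV. Quantifying over All Distributions

**Definition 4.1 ([1]).** $R(M_1,M_2)$ holds if, for all $h,h'\in\mathbb H$ and $\ell\in\mathbb L$,

$$M_2(h,\ell)=M_2(h',\ell)\quad\Longrightarrow\quad M_1(h,\ell)=M_1(h',\ell).$$

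**Theorem 4.2.** *For each $\mathcal Y\in\{SE,ME,GE\}$ and all programs $M_1,M_2$ on $D$,*

$$R(M_1,M_2)\iff\forall\mu.\ \mathcal Y[\mu](M_1)\le\mathcal Y[\mu](M_2).$$

*Moreover, $R(M_1,M_2)$ implies $CC(M_1)\le CC(M_2)$.*

A program is *non-interferent* if its output depends only on its low input. If $M_2$ is non-interferent, the premise in Definition 4.1 always holds, so $R(M_1,M_2)$ says exactly that $M_1$ is non-interferent. Also, $R(Z,M)$ holds for every $M$. Theorem 4.2 therefore shows that $M$ is non-interferent if and only if $\mathcal Y[\mu](M)=0$ for all $\mu$.

**Theorem 4.3.** *$R$ is a 2-safety property. For loop-free boolean programs, both $R$ and non-interference are coNP-complete.*

### A. Proof of Theorem 4.2

If $R(M_1,M_2)$ holds, then under every $\mu$ each block of $M_2$ lies in a block of $M_1$. Lemma 2.3 gives the inequality. Maximizing over $\mu$ with $\mathcal Y=SE$ gives the claim about $CC$.

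If $R(M_1,M_2)$ fails at $h,h',\ell$, let $\mu$ give probability $\frac12$ to each of $(h,\ell)$ and $(h',\ell)$. Then $M_2$ has one block, which $M_1$ splits. Lemma 2.3, with the programs exchanged, gives $\mathcal Y[\mu](M_2)<\mathcal Y[\mu](M_1)$. ∎

### B. Proof of Theorem 4.3

A failure of $R$ at $h,h',\ell$ is shown by the traces of the two programs on $(h,\ell)$ and $(h',\ell)$. Any programs with these traces also fail $R$, so $R$ is 2-safety.

For loop-free boolean programs, one can guess $h,h',\ell$ and perform the four runs in polynomial time. Hence $R$ is in coNP. So is non-interference, which is the special case $R(\cdot,Z)$.

Finally, $P_\phi$ has $\#\phi+1$ outputs and no low input. Thus $\phi$ is unsatisfiable if and only if $P_\phi$ is non-interferent, that is, if and only if $R(P_\phi,Z)$. Both problems are therefore coNP-hard. ∎

## V. Related Work

The results reproved here are those of Yasuoka and Terauchi [1]. Their interest in $k$-safety comes from self composition, which reduces such properties to ordinary safety properties [13], [14].

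Their proofs that comparison is not $k$-safety extend both sets of traces with fresh outputs, and then estimate each entropy of the resulting programs separately. Section III-A changes one output of one program and estimates nothing. We have not found this argument, or the exact bound it gives, in earlier work.

Their #P-hardness proofs use two encodings and three separate calculations of flow. We keep one encoding and the binary search, and Lemma 2.3 replaces the calculations. The expression for channel capacity as the logarithm of the number of outputs is well known; see Smith [9].

Their later paper [2] treats the problem of bounding flow by a given number. It proves PP-hardness and notes that this transfers to comparison. It also records that, under full support, flow vanishes exactly for non-interferent programs. This is the case $M_1=Z$ of Lemma 2.3.

Viewing a program as a partition of its inputs goes back at least to Landauer and Redmond [6]. The link between refinement of partitions and Shannon flow appears in Clark, Hunt and Malacaria [4] and in Heusser and Malacaria [5].

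The closest proof of Theorem 4.2 is Malacaria's [3]. He gives three arguments: Jensen's inequality for Shannon entropy, a comparison of partial sums for guessing probability, and a comparison of ranks for guessing entropy. The last two first reduce to a single block splitting in two. Our use of ranks is his. With one global list, the ranks also handle min entropy and the masses handle Shannon entropy, so neither that reduction nor Jensen's inequality is needed. The two-point distribution in the converse comes from [1].

For Theorem 4.2 alone, the saving over [3] is modest. The larger saving is that a single input witnesses strictness for all three entropies, so the same lemma also yields both hardness theorems.

Alvim et al. [7] and McIver et al. [8] generalize refinement to probabilistic channels, by factoring one channel through another and proving data-processing inequalities. That route also gives the forward direction of Theorem 4.2. Our argument avoids it, but applies only to deterministic programs.

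## VI. Conclusion

For a deterministic program on a finite domain, splitting a block strictly increases Shannon, min-entropy and guessing-entropy flow. We have applied this fact three times. Splitting one input off a constant program rules out $k$-safety. Splitting inputs off one at a time counts satisfying assignments. Splitting a two-element block shows that comparison over all distributions forces $R$.

## Appendix: Supporting Remarks

**Countable domains.** Theorem 4.2 and the 2-safety of $R$ also hold when $D$ is countably infinite, with $CC$ read as a supremum. For each $\varepsilon>0$, only finitely many inputs have probability at least $\varepsilon$. So the list in Lemma 2.3 still exists, all ranks are finite, and (1) remains valid. The measure $ME$ needs no change, since $0<\mathcal V\le1$.

For the other two measures, (1) gives

$$SE[\mu](M)=\sum_x\mu(x)\log\frac{m_Z(x)}{m_M(x)},\qquad GE[\mu](M)=\sum_x\mu(x)\big(r_Z(x)-r_M(x)\big),$$

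where the subscript names the program. These series have nonnegative terms. They agree with Definition 2.1 unless it reads $\infty-\infty$, in which case we take them as the definition. The weak inequality of Lemma 2.3 again holds term by term. The proof of Theorem 4.2 uses strictness only on a two-point support, and the proof of 2-safety is unchanged.

**Output variables.** The program $P_\phi$ writes each $O_i$ before reading it, so we have treated these variables as outputs only, as [1] allows. Counting their initial values as a low input changes nothing. Under $U$, that input is independent of $(H,O)$, so the three entropy-based flows are the same. For general $\mu$, the Shannon flow is an average over $\ell$ of the flows under $\mu(\cdot|\ell)$, so its maximum is also the same.
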